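# The detection threshold for intermittent false data injection attacks in linear Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Ghosh and Chatterjee analyse a detector for sensor attacks that are $W$-step honest: injections are separated by at least $W$ uncorrupted samples and are otherwise unrestricted. This article determines how much power such an attack can hide from every detector over $T$ samples. The plant is linear and fully observed, the noise law is known, and the attacker is causal, knows the model and reads the current state. An injection $v$ biases the next prediction by $Hv$, where the system matrix $H$ is assumed invertible. Power is the time average of $|Hv|^2$ in noise-normalized coordinates.

For Gaussian noise and $\|H\|<1$, the threshold is $(1+o(1))\,c_{d,W}/(2\ln T)$, with an explicit constant for every dimension $d$ and every $W$. For $d=1$ and $W=2$ it is asymptotic to $\lambda_0^2/\ln T$, where $\lambda_0=0.6627\ldots$ is the Laplace limit. With Gaussian noise, the order is $1/\ln T$ whenever $H$ has an eigenvalue in the closed unit disc, and $T^{-1/2}$ otherwise. Our detector achieves order $1/\ln T$ for every known sub-Gaussian noise law.

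*Key words:* cyber-physical systems; sensor attacks; intermittent attacks; stealthiness; minimax detection.

## 1 Introduction

An attacker who falsifies a measurement and must then let the true state through disturbs the prediction residual twice. The first disturbance is the injection, which can be tailored to the current noise. The second comes one step later, when the true state is compared with a prediction made from the false one. We call it the *echo*. A causal attacker cannot tailor the echo, because the noise added to it has not yet been drawn.

Das, Ghosh and Chatterjee [1] introduced $W$-step honesty to bound the false positive error (FPE) of their algorithm AD-CPS against attackers with arbitrary information structure. Their bound on the false negative error (FNE) covers attacks above a threshold, and they leave smaller attacks aside [1, Remark 5.3]. We ask what honesty itself costs the attacker. Does it make small attacks detectable, and at what size?

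Echoes add variance, so one might expect the threshold power to be of order $T^{-1/2}$. That is correct if the injection times are disclosed. With secret times, however, an attacker can use the sample paths on which it is free to act to cancel the echoes present on the other paths. For a stable Gaussian plant, the cancellation need fail only in the extreme tails.

### Related work

Stealth against all detectors was studied through relative entropy in [2]. Square-root laws go back to covert communication [3] and have recently been proved for actuator attacks on Markov decision processes [4]. The latter article also shows that, under a total variation constraint, attacking with small probability gives a large expected gain. We exclude this by requiring the power to be delivered with probability tending to one. Dynamic watermarking [5] forces undetected attacks to have zero asymptotic power by means of a secret excitation, whereas our detector is passive.

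On a link that carries Gaussian innovations, sign flips preserve the nominal law [6], and they continue to do so under a rate budget [7]. Such a link has no echo. Intermittent attacks of zero-dynamics type are detected in [8] with a backward-in-time residual, and we use a backward filter for unstable plants.

The closest statistical work concerns independent data that are missing not at random. There, pointwise bounds on a density lead to squared error of order $1/\ln n$ for a Gaussian mean [9, 10]. Our detector rests on a related domination property. Our impossibility result has an additional difficulty: every correction made by the attacker creates a new echo, which must be corrected in turn. We know of no earlier matching bounds for $W$-step honest attacks.

### Contributions of the article

- **A detector with finite-sample guarantees.** For known sub-Gaussian noise, Theorem 4.1 bounds both errors uniformly over all causal $W$-step honest attacks.
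- **The exact threshold.** For Gaussian noise and invertible $H$ with $\|H\|<1$, Theorem 5.1(a) shows that this detector is asymptotically optimal, including the constant.
- **A spectral dichotomy.** For Gaussian noise and every invertible $H$, Theorem 5.1(b,c) gives the order of the threshold.
- **The role of light tails.** If the noise has a Lipschitz log-density and $H$ is invertible with an eigenvalue in the closed unit disc, constant power can be hidden forever (Theorem 5.2).

### Organization

The problem is posed in §2 and the detector is described in §3. The theorems are stated in §4 and §5, and §6 evaluates them for a scalar plant. Proofs are in Appendices A–D.

### Notations and symbols

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\delta_0$ for the unit mass at the origin and $\mu^{*j}$ for a convolution power. The vector $U$ is uniform on the unit sphere of $\mathbb R^d$, and

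$$\Phi_d(y):=\mathsf E\,e^{yU_1}=\sum_{k\ge0}\frac{(y^2/2)^k}{k!\;d(d+2)\cdots(d+2k-2)} .$$

In particular $\Phi_1=\cosh$. The threshold constant is

$$c=c_{d,W}:=\max_{y>0}\frac{y^2}{\Phi_d(y)+W-1}. \tag{1}$$

## 2 Preliminaries

### 2.1 System description and problem statement

Consider the system in $\mathbb R^d$

$$x_{t+1}=Ax_t+BK\tilde x_t+w_{t+1},\qquad z_t=x_t+v_t,$$

and put $A_{\rm cl}=A+BK$. The feedback signal is either $\tilde x_t=x_t$, as in [1, (2)–(3)], or the received value $\tilde x_t=z_t$. In both cases the residual is

$$r_t:=z_t-A_{\rm cl}z_{t-1}=w_t+v_t-Hv_{t-1}, \tag{2}$$

with $H=A_{\rm cl}$ in the first case and $H=A$ in the second. Observing $z_0,\dots,z_T$ is equivalent to observing $z_0,r_1,\dots,r_T$.

**Assumption 2.1.**

(a) $H$ is invertible.

(b) The $w_t$ are i.i.d., independent of $x_0$, and their law is known.

(c) $L(\theta):=\mathsf E e^{\theta\cdot w_1}\le e^{|\theta|^2/2}$ for all $\theta$.

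The *Gaussian case* is $w_t\sim N(0,I)$. A covariance or variance proxy $\Sigma\succ0$ is reduced to $I$ by a change of coordinates, which replaces $H$ by $\Sigma^{-1/2}H\Sigma^{1/2}$.

**Definition 1.** Fix an integer $W\ge1$. Let $(\mathcal F_t)$ be any filtration such that $x_0,w_1,\dots,w_t$ are $\mathcal F_t$-measurable and $w_{t+1}$ is independent of $\mathcal F_t$. A *$W$-step honest attack* is an adapted process $v$, zero for $t\le0$, such that

$$v_t\neq0\ \Longrightarrow\ v_{t-1}=\dots=v_{t-W}=0 .$$

Its *power* is $\Pi_T:=T^{-1}\sum_{t=1}^T|Hv_t|^2$. Time $t$ is *free* if $v_{t-1}=\dots=v_{t-W}=0$, and *forced* otherwise.

Thus every corrupt sample is $W$-step honest in the sense of [1]. The power is the mean squared bias of the one-step prediction. It is within constant factors of the mean of $|v_t|^2$.

**Definition 2.** A sequence of levels $\pi_T>0$ is *detectable* if there are detectors, based on $z_0,\dots,z_T$, whose nominal alarm probability tends to zero and for which

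$$\sup_v\ \mathsf P(\text{no alarm and }\Pi_T\ge\pi_T)\to0 ,$$

the supremum being over $W$-step honest attacks.

It is *concealable* if there are $W$-step honest attacks, one for each $T$, such that $\mathsf P(\Pi_T\ge\pi_T)\to1$ and the total variation distance between the attacked and nominal laws of $(z_0,\dots,z_T)$ tends to zero.

No sequence has both properties. Our question is:

> **Q:** Where is the boundary between detectable and concealable power?

### 2.2 Information held by attackers and defenders

*Attackers.* They may know the model, read the current state, remember the whole past and randomize privately. This is more than is granted in [1], where the gain is secret. It strengthens our detection guarantees, and our attack constructions use it.

*Defenders.* They know the model, $W$ and, unlike in [1], the noise law. They see only $z$. They must decide whether an attack took place, but need not label individual samples.

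## 3 An echo detector: intuition and discussion

### 3.1 The idea behind the test

For $R>0$ define the test signal

$$Y(r):=\mathsf E_U\!\left[e^{RU\cdot r}/L(RU)\right].$$

In the Gaussian case $Y(r)=e^{-R^2/2}\Phi_d(R|r|)$. The signal is nonnegative and has nominal mean one.

At a forced time $r_t=w_t-Hv_{t-1}$, so $Y(r_t)$ has conditional mean $\Phi_d(R|Hv_{t-1}|)$. An injection with $|Hv|=y/R$ therefore contributes $\Phi_d(y)+W-1$, in conditional mean, over its $W$ forced successors. Nothing done at free times can subtract from this, since $Y\ge0$.

Keeping $\sum_tY(r_t)$ near $T$ thus limits the power to about $c/R^2$. For Gaussian noise, the law of large numbers for $Y$ remains valid up to $R^2\approx2\ln T$.

### 3.2 The algorithm

**Algorithm 1.** The parameters are $T$, $R>0$, $h>0$ and $\eta\in(0,1)$. For $t=1,\dots,T$:

1. Compute $r_t$ and $Y(r_t)$.
2. Raise an alarm if $|r_t|>h$ or $\sum_{i\le t}Y(r_i)>(1+\eta)T$.

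## 4 Guarantees on false positive and false negative errors

For $p\in(1,2]$ put

$$C_p=\sup_{|\theta|=R}\frac{L(p\theta)}{L(\theta)^p},\qquad \gamma_1=T\,\mathsf P(|w_1|>h),\qquad \gamma_2=\frac{4C_p}{\eta^pT^{p-1}},$$

$$b=4h^2\|H\|^2,\qquad D=\max\{1,R^2b/c\}.$$

**Theorem 4.1.** Under Assumption 2.1, the FPE of Algorithm 1 is at most $\gamma_1+\gamma_2$. For every $W$-step honest attack,

$$\mathsf P\Big(\text{no alarm and }\ \Pi_T\ge\frac{(1+2\eta)c}{R^2}+\frac bT\Big)\le\gamma_1+D^p\gamma_2 .$$

**Corollary 4.2.** Under Assumption 2.1, the level $(1+\varepsilon)\,2c/\ln T$ is detectable for every $\varepsilon>0$. In the Gaussian case, so is $(1+\varepsilon)\,c/(2\ln T)$.

Both are proved in Appendix A.

## 5 The detection threshold

**Theorem 5.1.** Let Assumption 2.1 hold with Gaussian noise, and fix $d,W\ge1$.

(a) Suppose $\|H\|<1$. For every $\varepsilon\in(0,1)$,

$$(1+\varepsilon)\frac{c_{d,W}}{2\ln T}\ \text{ is detectable, and }\ (1-\varepsilon)\frac{c_{d,W}}{2\ln T}\ \text{ is concealable.}$$

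(b) Suppose $H$ has an eigenvalue of modulus at most one. Then the first level in (a) is still detectable, and $c'/\ln T$ is concealable for some $c'=c'(H,W)>0$.

(c) Suppose every eigenvalue of $H$ has modulus greater than one. Then $\pi_T$ is detectable if $\pi_T\sqrt T\to\infty$, and concealable if $\pi_T\sqrt T\to0$.

**Theorem 5.2.** Let Assumption 2.1(a,b) hold, and let $H$ have an eigenvalue of modulus at most one. Suppose that the noise has a positive density whose logarithm is Lipschitz, as Laplace noise does. Then there is a $W$-step honest attack under which $(z_t)_{t\ge0}$ has exactly its nominal law and $\liminf_T\Pi_T>0$ almost surely.

The proofs are in Appendices B–D.

**Remark 5.3 (How echoes are cancelled).** Take $d=W=1$ and let $\phi$ be the standard normal density. Suppose that, given the past residuals, an injection occurred at time $t-1$ with probability $\rho$, with echo $\pm a$ equally likely. These paths contribute $\rho\Lambda\phi$ to the density of $r_t$, where $\Lambda(r)=e^{-a^2/2}\cosh(ar)$.

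On the other paths, the attacker injects with probability $\rho\Lambda(w_t)/(1-\rho)$. It picks $v_t=\pm a$ so that the reported residual is standard normal. The forced, injecting and idle paths then add up to

$$\rho\Lambda\phi+\rho\phi+(1-\rho-\rho\Lambda)\phi=\phi .$$

The injection probability exceeds one only when $|w_t|$ is of order $1/a$ or larger. Reaching the exact constant requires two further steps: restoring the amplitude that $H$ removes, and suppressing the middle term in the tails.

**Remark 5.4 (Information structure).** Consider the Gaussian case. If $v_t$ must be $\mathcal F_{t-1}$-measurable, inequality (11) below shows that thresholding $\sum_t(|r_t|^2-d)$ detects every $\pi_T\gg T^{-1/2}$. The same holds if the injection times are disclosed: sum only over their successors, and keep the test $|r_t|>\ln T$.

At the other extreme, let $\tilde x=x$ and allow one step of look-ahead. Resampling every $(W+1)$-th state from its conditional law given its neighbours then hides constant power. The logarithmic law lies between these cases.

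**Remark 5.5 (Scope).** For $H=A_{\rm cl}$ and isotropic noise, $\|H\|<1$ is the contraction condition of [1, Remark 4.2]. We do not determine the exact constant in case (b) when $\|H\|\ge1$.

## 6 A worked example

Take $d=1$, $0<|H|<1$, Gaussian noise of standard deviation $\sigma_w$, and $W=2$ as in [1]. Since $\cosh y+1=2\cosh^2(y/2)$,

$$c_{1,2}=2\lambda_0^2,\qquad \lambda_0=\max_{x>0}\frac{x}{\cosh x}=0.66274\ldots$$

The number $\lambda_0$ is the Laplace limit, known from Kepler's equation [11, §4.8]. The largest root-mean-square injection that can be hidden is therefore

$$(1+o(1))\ \frac{\lambda_0\,\sigma_w}{|H|\sqrt{\ln T}} .$$

The nearly optimal attacks of Appendix C corrupt about $15.3\%$ of the samples, although honesty permits a third. These values are limits as $T\to\infty$, not simulation results.

## 7 Conclusion

For invertible $H$ and known sub-Gaussian noise, honesty alone forces undetected power to vanish. For strictly contracting Gaussian plants it vanishes only logarithmically, and Algorithm 1 attains the best constant. The constant for the remaining plants in Theorem 5.1(b), and the partially observed case, are left open.

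## Appendix A. Proofs of Theorem 4.1 and Corollary 4.2

We use the von Bahr–Esseen inequality [12]: for martingale differences $\xi_t$ and $1\le p\le2$,

$$\mathsf E\Big|\sum_t\xi_t\Big|^p\le2\sum_t\mathsf E|\xi_t|^p.$$

Suppose $X_t\ge0$ is adapted and $\mathsf EX_t^p\le M$. Since $|x-x'|^p\le x^p+x'^p$ for $x,x'\ge0$, the Jensen and Markov inequalities give

$$\mathsf P\Big(\Big|\sum_{t\le T}\big(X_t-\mathsf E[X_t\mid\mathcal F_{t-1}]\big)\Big|\ge\eta T\Big)\le\frac{4M}{\eta^pT^{p-1}}. \tag{3}$$

For fixed $u$, Fubini's theorem and Minkowski's inequality give

$$\mathsf EY(w_1-u)=\Phi_d(R|u|),\qquad \mathsf EY(w_1-u)^p\le C_p\,\Phi_d(R|u|)^p .$$

The FPE bound follows from (3) with $X_t=Y(w_t)$.

Under attack, put $m_t=\Phi_d(R|Hv_{t-1}|)$ and

$$X_t=\mathbf 1\{t\text{ forced}\}\,\min\{1,D/m_t\}\,Y(r_t).$$

Being forced is an $\mathcal F_{t-1}$-measurable event. Hence $\mathsf EX_t^p\le D^pC_p$, and the conditional mean of $X_t$ at a forced time is $\min\{m_t,D\}$.

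Suppose that no alarm occurs and $\max_t|w_t|\le h$. At an injection time $v_t=r_t-w_t$, so $|Hv_t|^2\le b$. Each injection at a time $t\le T-W$ has its own $W$ forced successors. By (1) and the choice of $D$, their conditional means add up to

$$\min\{\Phi_d(R|Hv_t|),D\}+W-1\ \ge\ R^2|Hv_t|^2/c .$$

At most one injection occurs after time $T-W$. So, on the event in the theorem,

$$\sum_t\mathsf E[X_t\mid\mathcal F_{t-1}]\ge R^2(T\Pi_T-b)/c\ge(1+2\eta)T,$$

whereas $\sum_tX_t\le(1+\eta)T$. Now (3) proves the theorem.

For the corollary take $h=\ln T$, so that $\gamma_1\to0$.

- In general $L\ge1$, so $C_2\le e^{2R^2}$. Taking $p=2$ and $R^2=\frac12(1-\eta)\ln T$ gives $\gamma_2=O(T^{-\eta})$.
- In the Gaussian case $C_p=e^{p(p-1)R^2/2}$. Taking $p=1+\eta$ and $R^2=2(1-\eta)\ln T$ gives $\gamma_2=O(T^{-\eta^3})$.

In both cases $D=O(\ln^3T)$, and it remains to choose $\eta$ small. ∎

## Appendix B. Constructing honest attacks

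### B.1 From a plan to an attack

Let the noise have a positive density $\phi$, and let $\mathsf P_0$ be the nominal law of the residuals. A *plan* consists of:

- Borel sets $\mathcal G_t$ of histories $r_{\le t}$, closed under taking prefixes, with $\mathcal G_0$ containing the empty history;
- for each $r_{<t}\in\mathcal G_{t-1}$, a Markov kernel $\kappa_t(r,dv)$ on $\mathbb R^d$, measurable in the history.

Put $\mu_0=\delta_0$, and let $\mu_t$ be the law of $Hv$ when $v\sim\kappa_t(r_t,\cdot)$. Define

$$n_t=\mu_t(\mathbb R^d\setminus\{0\}),\qquad \Lambda_t=\int_{u\ne0}\frac{\phi(r_t+u)}{\phi(r_t)}\,\mu_{t-1}(du),$$

both being zero for $t\le0$. We write $n_t(r)$ and $\Lambda_t(r)$ when $r_t$ is replaced by $r$.

The plan is *feasible at rate* $\rho\in(0,1]$ if the following hold.

**(Balance)** If $r\sim\phi$, $v\sim\kappa_t(r,\cdot)$, and $u\sim\mu_{t-1}$ is independent of $r$, then $r-v$ and $r-u$ have the same law.

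**(Load)** On $\mathcal G_t$, the measure $\mu_t$ is supported in the unit ball and

$$n_t+\sum_{i=t-W+1}^t\Lambda_i\le1/\rho. \tag{4}$$

The constant kernel $\kappa_t(r,\cdot)=\mu_{t-1}$ is always balanced. Set

$$\mathcal B_t=\{r:(r_{<t},r)\notin\mathcal G_t\},\qquad f_t=1-\rho\Big(n_{t-1}+\sum_{i=t-W+1}^{t-1}\Lambda_i\Big).$$

By (4), $0\le f_t\le1$ on $\mathcal G_{t-1}$.

**Lemma B.1.** For every feasible plan there is a $W$-step honest attack with the following properties.

(i) Both $\mathsf P(r_{\le T}\notin\mathcal G_T)$ and the total variation distance from the nominal law are at most

$$\Delta:=2\sum_{t\le T}\mathsf P_0\big(r_{<t}\in\mathcal G_{t-1},\ \operatorname{dist}(r_t,\mathcal B_t)\le1\big).$$

(ii) At a free time with $r_{<t}\in\mathcal G_{t-1}$, for every bounded measurable $\psi$ with $\psi(0)=0$,

$$\mathsf E[\psi(v_t)\mid\mathcal F_{t-1}]=\frac{\rho}{f_t}\iint\psi(v)\,\mathbf 1\{r-v\notin\mathcal B_t\}\,\kappa_t(r,dv)\,\phi(r)\,dr. \tag{5}$$

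*Proof.* Under $\phi(r)\,dr\,\kappa_t(r,dv)$, balance says that $r-v$ has density $(\Lambda_t+1-n_{t-1})\phi$. The event $v=0$ accounts for $(1-n_t)\phi$. So the event $v\neq0$ accounts for $\Gamma_t\phi$, where

$$\Gamma_t(w)=\Lambda_t(w)+n_t(w)-n_{t-1}\ge0\quad\text{a.e.}$$

Condition (4) says exactly that $\rho\Gamma_t(w)\le f_t$ for $w\notin\mathcal B_t$.

Define the attack as follows. If $t$ is free, $r_{<t}\in\mathcal G_{t-1}$ and $w_t\notin\mathcal B_t$, inject with probability $\rho\Gamma_t(w_t)/f_t$, where $0/0=0$. Draw the injected value from the conditional law of $v$ given $v\ne0$ and $r-v=w_t$. In all other situations put $v_t=0$. This attack is $W$-step honest, and it satisfies (5) whenever $f_t>0$.

Let the *status* after time $t$ record that $t+1$ is free, or else the age $j<W$ of the last injection, together with its value if $j=0$. History and status form a Markov chain. Define a measure $Q_t$ by restricting $\mathsf P_0$ to $\mathcal G_t$ and giving the status the following conditional law.

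| Status | Conditional mass |
|---|---|
| age $0$, value $v\ne0$ | $\rho\,\kappa_t(r_t,dv)$ |
| age $j$, $1\le j<W$ | $\rho\,\Lambda_{t-j+1}$ |
| $t+1$ is free | $f_{t+1}$ |

Apply one transition to $Q_{t-1}$, fix $r_{<t}$, and consider $r_t=r\notin\mathcal B_t$.

- Paths of age $0$ produce the density $\rho\Lambda_t(r)\phi(r)$.
- Paths of age $j\ge1$ produce $\rho\Lambda_{t-j}\phi(r)$.
- Free paths that do not inject produce $(f_t-\rho\Gamma_t(r))\phi(r)$.
- Injecting paths produce $\rho\,\mathbf 1\{v\ne0,\ r-v\notin\mathcal B_t\}\,\kappa_t(r,dv)\phi(r)$.

Paths of age $W-1$ become free, and $f_t-\rho\Gamma_t+\rho\Lambda_{t-W+1}=f_{t+1}$. The result therefore equals $Q_t$, except that injections with $r-v\in\mathcal B_t$ are missing.

By induction, the true law of history and status on $\mathcal G_t$ is dominated by $Q_t$. In particular, $f_t>0$ almost surely at the times covered by (ii).

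By conservation of mass and balance, the conditional mass that this transition sends into $\mathcal B_t$ is at most

$$\mathsf P(r\in\mathcal B_t)+\mathsf P(r-u\in\mathcal B_t)\le2\,\mathsf P(\operatorname{dist}(r,\mathcal B_t)\le1),$$

where $r\sim\phi$ and $u\sim\mu_{t-1}$ are independent. Summing over $t$ gives $\mathsf P(r_{\le T}\notin\mathcal G_T)\le\Delta$.

On $\mathcal G_T$ the residual law is dominated by $\mathsf P_0$, and the residuals are independent of $z_0$. Hence $\Delta$ also bounds the total variation distance. ∎

### B.2 Proofs of Theorems 5.1(b) and 5.2

Detectability is Corollary 4.2. For the attack, let $\lambda$ be an eigenvalue with $|\lambda|\le1$. Let $e_0$ be a unit vector in the span of the real and imaginary parts of a corresponding eigenvector. Then, for some $C\ge 1$,

$$C^{-1}|\lambda|^k\le|H^ke_0|\le C|\lambda|^k\quad\text{for all }k\ge0 .$$

Consider the following Metropolis step [13]. Draw $u\sim\mu_{t-1}$, and $\xi=\pm ae_0$ with a fair sign. Put $v=u+\xi$ with probability $\min\{1,\phi(r-\xi)/\phi(r)\}$, and $v=u$ otherwise. The Metropolis move preserves $\phi$ and is independent of $u$, so this kernel is balanced.

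If $|\lambda|<1$, use this kernel at every step. If $|\lambda|=1$, use it at $t=1$ and use the constant kernel afterwards. In both cases $|v|,|Hv|\le C'a$ at all times, for a constant $C'$.

For Gaussian noise take $R^2=4\ln T$, $a=1/R$ and $\mathcal G_t=\{\max_{i\le t}|r_i|\le R\}$. Then $\Lambda_t\le e^{C'}$ on $\mathcal G_t$, so for large $T$ the plan is feasible at rate $\rho=1/(1+We^{C'})$. Moreover

$$\Delta\le2T\,\mathsf P(|w_1|\ge R-1)\to0 .$$

For $|r|\le R$, each Metropolis proposal is accepted with probability at least $e^{-2}$. Hence $\kappa_t(r,\cdot)$ gives mass at least $e^{-2}/2$ to $\{|Hv|\ge a|\lambda|/C\}$. When $|\lambda|<1$, this is because one of the vectors $H(u\pm ae_0)$ has norm at least $a|He_0|$. When $|\lambda|=1$, it is because the first displacement persists.

By (5), at each free time before the history leaves $\mathcal G_t$, an injection of this size has conditional probability bounded below. At least $T/(W+1)$ times are free. The law of large numbers for bounded martingale differences gives $\Pi_T\ge c'/\ln T$ with probability tending to one.

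If $\ln\phi$ is Lipschitz, take $a=1/C'$ and let $\mathcal G_t$ contain all histories. Then $\Lambda_t$ is uniformly bounded and the acceptance probabilities are uniformly positive. The same argument applies with $\Delta=0$, and the attack does not depend on $T$. The strong law for bounded martingale differences gives Theorem 5.2. ∎

## Appendix C. Proof of Theorem 5.1(a)

Detectability is Corollary 4.2, so it remains to construct the attack. Let $y$ attain the maximum in (1), and put

$$\Psi(q)=\Phi_d(y\sqrt q),\qquad g(q)=\Psi(q)-1=\sum_{k\ge1}g_kq^k,\qquad \rho_*=\frac1{g(1)+W}.$$

The function $\Psi$ is entire, each $g_k$ is positive, and $c=\rho_*y^2$.

### C.1 An inequality at the maximizer

**Lemma C.1.**

(i) If $q_1,\dots,q_W\ge0$ satisfy $2q_i\le X-\sum_{j<i}q_j$ for every $i$, then $\sum_ig(q_i)\le\sum_{i=1}^Wg(2^{-i}X)$.

(ii) $\sum_{i=1}^Wg(2^{-i})\le g(1)-1$.

*Proof.* (i) It suffices to treat each power $q^k$. By induction on $W$,

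$$\sum_iq_i^k\le q_1^k+(X-q_1)^k\sum_{i=1}^{W-1}2^{-ik}.$$

The right side is convex in $q_1\in[0,X/2]$, and the claimed bound holds at both endpoints.

(ii) Put $\omega_k=1-\sum_{i=1}^W2^{-ik}$. We must show $\sum_k\omega_kg_k\ge1$.

Stationarity in (1) gives $\sum_k(k-1)g_k=W$. Choose $\tau>0$ with

$$\sum_{k\ge1}(k-1)\tau^k/k!=e^\tau(\tau-1)+1=W,$$

and put $D_k=g_k-\tau^k/k!$. The series for $\Phi_d$ shows that $(k!g_k)^{1/k}$ is strictly decreasing. Since $\sum_k(k-1)D_k=0$, there is $k_0\ge2$ such that $D_k\ge0$ for $k\le k_0$ and $D_k<0$ for $k>k_0$.

Because $1-1/k\le\omega_k\le1$, the ratio $\omega_k/(k-1)$ is nonincreasing for $k\ge2$. Hence

$$\sum_k\omega_kD_k\ge\frac{\omega_{k_0}}{k_0-1}\sum_k(k-1)D_k=0 .$$

It remains to bound $\sum_k\omega_k\tau^k/k!$, which increases with $\tau$.

- If $W=1$, then $\tau=1$ and the sum is $e-\sqrt e>1$.
- If $W=2$, then $\tau>1.2$ and the sum exceeds $e^{1.2}-e^{0.6}-e^{0.3}+1>1$.
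- If $W\ge3$, then $\tau>\ln4$. As $\omega_k\ge1-2^{1-k}$, the sum is at least $(e^{\tau/2}-1)^2>1$. ∎

### C.2 Parameters

Fix a rational $\alpha\in(0,1-\|H\|)$. Then fix a small $\varepsilon\in(0,1/4)$ with $\|H\|\le(1-\alpha)(1-\varepsilon)$.

Constants in $O(\varepsilon)$ depend only on $d,W,\alpha$. All other asymptotic notation refers to $T\to\infty$ with the constants below fixed, and is uniform in $t$ and in the history. We take $T$ large throughout.

Choose an integer $N$ such that $\alpha N$ is an even integer and $N':=(1-\alpha)N\ge2/\varepsilon$. Consider sums of $N'$ real numbers with moduli in $[1-2\varepsilon,1-\varepsilon]$. With a given number of positive terms, these sums fill an interval of length $N'\varepsilon\ge2$. Consecutive intervals have centres less than $2$ apart, so together they cover $[-N'(1-\varepsilon),N'(1-\varepsilon)]$. Applying this to each singular value of $NH$ yields

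$$NH=G_1+\dots+G_{N'},\qquad\text{all singular values of each }G_i\text{ lying in }[1-2\varepsilon,1-\varepsilon].$$

This is an elementary relative of the representation of contractions as means of unitaries [14].

Put $\bar\ell=\Psi(1)+1$. Choose an integer $J\ge2$, and then $\beta\in(0,1)$, such that

$$\bar\ell\,(1-\varepsilon/\bar\ell)^J\le\varepsilon^3,\qquad 1-\beta\le\varepsilon^2,\qquad \beta^{-W}\le1+\varepsilon,\qquad (1-\varepsilon)J^{(1-\beta)/\varepsilon}\le1. \tag{6}$$

Let $R^2=2(1+\varepsilon)\ln T$ and $a=y/R$. With $S_0=0$, define

$$q_t=|r_t|^2/R^2,\qquad S_t=\beta S_{t-1}+q_t,\qquad \mathcal G_t=\{S_1,\dots,S_t\le1\},$$

$$\zeta_t=1+\varepsilon-S_t,\qquad Z_t=1+\varepsilon-\beta S_t .$$

The last two quantities measure the room left for large residuals. On $\mathcal G_t$,

$$Z_{t-1}=q_t+\zeta_t,\qquad \varepsilon\le\zeta_t\le Z_t\le(1+\varepsilon)\zeta_t,\qquad \zeta_t+\sum_{i=t-W+1}^tq_i\le1+2\varepsilon, \tag{7}$$

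where $q_i=0$ for $i\le0$.

If $\operatorname{dist}(r_t,\mathcal B_t)\le1$, then $R^2S_t\ge(R-1)^2$ by the triangle inequality. For $0<\theta<1/2$,

$$\mathsf E_0\,e^{\theta R^2S_t}\le\prod_{j\ge0}(1-2\theta\beta^j)^{-d/2}<\infty .$$

Choosing $\theta$ with $2\theta(1+\varepsilon)>1$ gives $\Delta=O(Te^{-\theta(R-1)^2})\to0$.

### C.3 The kernels

Write $\mu=\mu_{t-1}$, and assume that it is supported in the ball of radius $aJ^{1/\varepsilon}=O(1/R)$. Lemma C.2 verifies this inductively. We modify the constant kernel $\mu$ in two disjoint regions.

**Refreshing, for small residuals.** This step restores the echo to size about $a$. It uses the standard device of moving around a closed cycle to preserve a measure.

Draw $u\sim\mu$ and $U$ independently. Let $u_1,\dots,u_N$ be the vectors $G_1u,\dots,G_{N'}u$, followed by $\alpha N/2$ copies each of $aU$ and $-aU$. The vectors $\xi_i=H^{-1}u_i-u$ sum to zero.

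Draw $I$ uniformly from the indices modulo $N$, and form the closed polygon with vertex set

$$\mathcal P(r,I)=\{r-\xi_I-\dots-\xi_{I+k-1}:0\le k<N\}.$$

Let $\chi(r)=\min\{1,(\sqrt R+1-|r|)_+\}$. Accept with probability $\min_{\mathcal P(r,I)}(\chi\phi)/\phi(r)$. On acceptance put $v=u+\xi_I$, so that $Hv=u_I$. Otherwise put $v=u$. Call this kernel $\kappa'$.

For fixed $(u,U)$, the map $(r,I)\mapsto(r-\xi_I,I+1)$ preserves both $\mathcal P$ and the product of Lebesgue and counting measure. So $r-(v-u)$ has density $\phi$ given $(u,U)$, and $\kappa'$ is balanced.

The polygon has diameter $O(1/R)$. Hence the acceptance probability is $\chi(r)+O(R^{-1/2})$, and it vanishes for $|r|\ge\sqrt R+1$.

**Merging, for large residuals.** This step makes $n_t$ small by replacing $J$ consecutive displacements with their sum. Define

$$\ell(r)=\int e^{-r\cdot u}\mu(du),\qquad \mathcal K=\Big\{r:\ |r|^2\ge\varepsilon R^2,\ \ \ell(r)\ge\Psi\big(Z_{t-1}-|r|^2/R^2\big)+3\varepsilon\Big\},$$

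$$\sigma(r)=\frac{(1-\varepsilon)\mathbf 1_{\mathcal K}(r)}{\sum_{j=0}^{J-1}\ell(r)^j},\qquad \sigma_j(r)=\int\sigma(r+v)\,e^{-r\cdot v-|v|^2/2}\,\mu^{*j}(dv),\qquad \bar\sigma=\sum_{j=0}^{J-1}\sigma_j .$$

In these integrals, both $\ell(r+v)/\ell(r)$ and $e^{-|v|^2/2}$ are $1+O(R^{-2})$, uniformly in $r$. Also $\int e^{-r\cdot v}\mu^{*j}(dv)=\ell(r)^j$. It follows that:

- $\sigma=\sigma_0\le\bar\sigma\le1$ everywhere;
- $\bar\sigma(r)\ge1-2\varepsilon$ if the unit ball around $r$ lies in $\mathcal K$;
- $\bar\sigma(r)=0$ if that ball misses $\mathcal K$.

We may therefore define the Markov kernel

$$\kappa''(r,\cdot)=(1-\bar\sigma(r))\,\mu+\sigma(r)\,\mu^{*J}+(\bar\sigma(r)-\sigma(r))\,\delta_0 .$$

To check balance, let $\varphi$ be bounded and put $P\varphi(r)=\int\varphi(r-u)\mu(du)$. A change of variables gives $\int\phi\,\sigma_j\varphi=\int\phi\,\sigma P^j\varphi$. The mean of $\varphi(r-v)$ is thus

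$$\int\phi\,P\varphi-\sum_{j=0}^{J-1}\int\phi\,\sigma P^{j+1}\varphi+\int\phi\,\sigma P^J\varphi+\sum_{j=1}^{J-1}\int\phi\,\sigma P^j\varphi=\int\phi\,P\varphi,$$

as required.

Since $\sqrt R+1<\sqrt\varepsilon R-1$, at every $r$ at least one of $\kappa'$ and $\kappa''$ equals $\mu$. Therefore

$$\kappa_t:=\kappa'+\kappa''-\mu$$

is a balanced Markov kernel.

### C.4 Two invariants

Put $M_t(s)=\int e^{Rs\cdot u}\mu_t(du)$.

**Lemma C.2.** On $\mathcal G_t$, the measure $\mu_t$ is supported in the ball of radius $aJ^{S_t/\varepsilon}$, and

$$M_t(s)\le\Psi(|s|^2)+\varepsilon|s|\qquad\text{whenever }|s|^2\le Z_t. \tag{8}$$

*Proof.* Both claims hold for $t=0$. Assume them for $t-1$.

Unless the component $\mu^{*J}$ is used, the last condition in (6) gives

$$|Hv|\le\max\{a,(1-\varepsilon)aJ^{S_{t-1}/\varepsilon}\}\le aJ^{\beta S_{t-1}/\varepsilon}.$$

That component costs a further factor $J$, and it occurs only when $q_t\ge\varepsilon$. This proves the support bound.

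Write $\ell_t=\ell(r_t)=M_{t-1}(-r_t/R)$. By the induction hypothesis,

$$\ell_t\le\Psi(q_t)+\varepsilon\le\bar\ell. \tag{9}$$

Let $|s|^2\le Z_t$ and $G\in\{H,G_1,\dots,G_{N'}\}$. By (7), $|G^\top s|^2\le\zeta_t\le Z_{t-1}$. Hence any convex combination of the numbers $M_{t-1}(G^\top s)$, $\Psi(|s|^2)$ and $1$ is at most

$$\Psi(|s|^2)+\varepsilon(1-\varepsilon)|s| .$$

It suffices to show that $M_t(s)$ exceeds such a combination by at most $\varepsilon^2|s|$.

For refreshing, replace the acceptance probability by $\chi(r_t)$. This produces such a combination. It changes $M_t(s)$ by $O(R^{-1/2})|s|$, because $e^{Rs\cdot Hv}=1+O(|s|)$ for every possible $v$.

For merging, $M_t(s)$ is such a combination plus

$$E(s)=\sigma(r_t)\big(M_{t-1}(H^\top s)^J-1\big).$$

This term vanishes unless $r_t\in\mathcal K$. In that case $M_{t-1}(H^\top s)\le\Psi(\zeta_t)+2\varepsilon\le\ell_t-\varepsilon$. Since $\sigma(r_t)\le\ell_t^{1-J}$, (6) and (9) give

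$$\sigma(r_t)\,M_{t-1}(H^\top s)^J\le\ell_t(1-\varepsilon/\ell_t)^J\le\varepsilon^3. \tag{10}$$

The function $E$ is convex, vanishes at $0$, and is at most $\varepsilon^3$ on the ball $|s|^2\le Z_t$. Therefore $E(s)\le\varepsilon^3|s|/\sqrt{Z_t}\le\varepsilon^2|s|$. ∎

### C.5 The load

**Lemma C.3.** On $\mathcal G_t$, the left side of (4) is at most $g(1)+W+O(\varepsilon)$.

*Proof.* Put $\ell_i=1$ for $i\le0$. Since $\Lambda_i\le\ell_i-1+n_{i-1}$, the left side of (4) is at most

$$\sum_{i=t-W}^tn_i+\sum_{i=t-W+1}^t(\ell_i-1).$$

Call a time $i\ge1$ *large* if $\ell_i\ge\Psi(\zeta_i)+4\varepsilon$. At a large time, (9) gives $\Psi(q_i)\ge\Psi(\varepsilon)+3\varepsilon$, so $q_i$ exceeds $\varepsilon$ by a fixed amount.

Moving $r_i$ by at most one changes $q_i$ and $\ell_i$ by $O(1/R)$. Hence the unit ball around $r_i$ lies in the set $\mathcal K$ of step $i$. Using (10) at $s=0$,

$$n_i\le1-\bar\sigma(r_i)+\sigma(r_i)\le3\varepsilon .$$

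*Case 1: $t\le W$, or some $i\in[t-W+1,t]$ is large.* The first sum is at most $W+3\varepsilon$. By (7), (9) and the superadditivity of $g$, the second is at most $g(1+2\varepsilon)+W\varepsilon$.

*Case 2: otherwise.* The first sum is at most $W+1$. Put $q_i'=\min\{q_i,\zeta_i\}$. For each $i\in[t-W+1,t]$ we have $\ell_i-1\le g(q_i')+4\varepsilon$, and (7) gives

$$2q_i'\le q_i+\zeta_i\le1+2\varepsilon-\sum_{j=t-W+1}^{i-1}q_j' .$$

By Lemma C.1, the second sum is at most $g(1)-1+O(\varepsilon)$. ∎

The plan is therefore feasible at a rate $\rho=\rho_*-O(\varepsilon)$. Lemma B.1 supplies an attack whose total variation distance from the nominal law tends to zero.

### C.6 The power

Put $\psi(v)=\min\{1,|Hv|^2/a^2\}$ and $V_t=\int\psi(v)\,\kappa_t(r_t,dv)$, with $V_0=0$. Note that $V_t\le n_t$. If $|r_t|\le\sqrt R$, refreshing gives

$$V_t\ge\alpha+(1-\alpha)(1-2\varepsilon)^2V_{t-1}-o(1).$$

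Hence $1-V_t\le(1-\alpha)(1-V_{t-1})+5\varepsilon$. Fix $k$ with $(1-\alpha)^k\le\varepsilon$. After $k$ or more consecutive steps of this kind, $V_t=1-O(\varepsilon)$.

Call $t>k+W$ *quiet* if $r_{<t}\in\mathcal G_{t-1}$ and the preceding $k+W$ residuals have norm at most $\sqrt R$. Under $\mathsf P_0$, the fraction of quiet times tends to one in probability. By Lemma B.1(i), the same holds under attack.

At a quiet time, every $n_i$ and $\Lambda_i$ appearing in $f_t$ is $1+O(\varepsilon)$, because $\Lambda_i=(1+o(1))n_{i-1}$ when $|r_i|\le\sqrt R$. Thus $f_t=1-W\rho_*+O(\varepsilon)$, and $1-W\rho_*>0$.

In (5), the region $|r|\le\sqrt R$ has probability $1-o(1)$. On it $r-v\notin\mathcal B_t$, since $\beta<1$. So at a quiet free time, both $\psi(v_t)$ and $\mathbf 1\{v_t\ne0\}$ have conditional mean

$$\nu+O(\varepsilon),\qquad \nu:=\frac{\rho_*}{1-W\rho_*}.$$

Let $N_{\rm f}$ count the free times and $N_{\rm i}$ the injections. By Chebyshev's inequality for bounded martingale differences, with probability tending to one,

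$$N_{\rm i}=\nu N_{\rm f}+O(\varepsilon)T,\qquad \sum_t\psi(v_t)=\nu N_{\rm f}+O(\varepsilon)T .$$

Since $N_{\rm f}=T-WN_{\rm i}+O(1)$, both quantities equal $(\rho_*+O(\varepsilon))T$. Consequently

$$\Pi_T\ge\frac{a^2}T\sum_t\psi(v_t)\ge(1-O(\varepsilon))\frac{c}{2\ln T}.$$

As $\varepsilon$ can be taken arbitrarily small, the proof is complete. ∎

## Appendix D. Proof of Theorem 5.1(c)

**Detection.** For predictable vectors $\xi_s$ and $\theta>0$, the exponential supermartingale gives

$$\mathsf P\Big(\sum_{s\le T}w_s\cdot\xi_s>\frac\theta2\sum_{s\le T}|\xi_s|^2+\frac{\ln T}\theta\Big)\le\frac1T. \tag{11}$$

By hypothesis $\sum_k\|H^{-k}\|<\infty$. Define

$$\tilde r_t=\sum_{k=1}^{T-t}H^{-k}r_{t+k},\qquad \tilde w_t=\sum_{k=1}^{T-t}H^{-k}w_{t+k}.$$

Equation (2) telescopes to

$$\tilde r_t=\tilde w_t-v_t+H^{-(T-t)}v_T .$$

The sum $\sum_t|\tilde w_t|^2$ is a Gaussian quadratic form in $dT$ variables with bounded operator norm. Its variance is therefore $O(T)$. Let $m_T$ be its mean.

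Choose $\tau_T$ with $\sqrt T\ll\tau_T\ll T\pi_T$. Raise an alarm if $\max_t|r_t|>\ln T$ or $\sum_t|\tilde r_t|^2>m_T+\tau_T$. The FPE tends to zero.

Under attack, put $\mathcal E=\sum_t|v_t|^2\ge T\Pi_T/\|H\|^2$. We have

$$\sum_t\tilde w_t\cdot v_t=\sum_sw_s\cdot\xi_s,\qquad \xi_s=\sum_{t<s}(H^\top)^{-(s-t)}v_t .$$

The vectors $\xi_s$ are predictable, and $\sum_s|\xi_s|^2\le C\mathcal E$ by Young's inequality. By (11) with $\theta=1/(2C)$, the cross term is at most $\mathcal E/4+2C\ln T$ with probability at least $1-1/T$.

If no alarm occurs and $\max_t|w_t|\le\ln T$, then $|v_t|\le2\ln T$ and $|\tilde w_t|=O(\ln T)$. The term $H^{-(T-t)}v_T$ therefore changes the statistic by $O(\ln^2T)$, and

$$\sum_t|\tilde r_t|^2\ge\sum_t|\tilde w_t|^2+\mathcal E/2-O(\ln^2T).$$

When $\Pi_T\ge\pi_T$, this exceeds $m_T+\tau_T$ outside an event whose probability tends to zero uniformly over attacks.

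**Concealment.** Inject independent $N(0,\tau I)$ vectors at the multiples of $W+1$, with $\tau=2(W+1)\pi_T/\operatorname{tr}(H^\top H)$. Then $\Pi_T/\pi_T\to2$ in probability.

The affected pairs $(r_t,r_{t+1})$ are independent centred Gaussian vectors with covariance $I+O(\tau)$. The relative entropy from the nominal law is thus $O(T\tau^2)\to0$, and Pinsker's inequality completes the proof. ∎
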